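# Split Gibbs with One Reflected Denoiser Call: Gaussian Exactness and Tight Limits on Memoryless Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-response split Gibbs approximates each prior conditional with two denoiser calls and an offline table. We determine how far such updates can be improved, assuming the exact Bayes denoiser and an admissible coupling. Call an update memoryless if it sees the noisy state but not the previous clean state. Suppose at least half of the $d$ directions are unmeasured and the table has at most $(d/2)^{5/4}$ bits. Then a memoryless update needs $\Theta(d^{1/4})$ calls per sweep at the coupling level to bring the stationary noisy state within total variation $1/3$ of its target for all Gaussian priors. With arbitrary noise levels it needs $\Theta(\log^2 d)$. For additive-noise updates followed by an exact final sweep, the corresponding counts for the output are $\Theta(d^{1/8})$ and $\Theta(\log^2 d)$.

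Keeping the previous state reduces every count to one: reflecting it through the denoiser prediction is exact for Gaussian priors, with no table and no final sweep. Reflection also recovers the posterior for conditionally Gaussian priors in the limit of slowly varying covariance. On one such family, the local-response sampler's limiting total variation error tends to one with dimension, for every residual table $0\preceq R\preceq I$.

## 1 Introduction

A split-Gibbs sampler with a diffusion prior needs a draw from a denoising conditional at every sweep. One denoiser call gives its mean, and the remaining calls pay for the fluctuation around that mean. Anonymous (2026) generate this fluctuation from one finite-difference response plus tabulated noise. For Gaussian priors, they show that an exact final sweep leaves at most half of the relative conditional covariance error in the stationary output.

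We ask how many calls per sweep are needed to make the stationary law accurate. The answer depends on whether the update keeps the clean state that it replaces.

For updates that discard it, we prove matching upper and lower bounds over Gaussian priors (Theorem 2). When the unmeasured subspace has dimension $n$, the lower bounds allow adaptive queries, unlimited computation, and any table of $n^{5/4}$ bits. No constant number of calls suffices.

At equilibrium, however, the discarded state is itself a draw from the required conditional. Reflecting it through the conditional mean is classical over-relaxation, and here it costs one call. For Gaussian priors the resulting chain is exact, and we bound its total budget (Theorem 1).

The difference grows when covariance depends on the input, which is the setting that motivates local responses. If a slow coordinate controls the covariance of many others, their variance errors add up to a force on it. In the slow limit, this force can move the local-response sampler to a law nearly singular to the posterior, while reflection is unbiased (Theorem 3). All results assume the exact Bayes denoiser.

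## 2 Background

Let $x\in\mathbb R^d$ have prior $p$, and let $y\mid x\sim\mathcal N(Ax,\sigma_y^2I)$ with $A\ne0$. Write $p^y$ for the posterior. A *call* evaluates $m_\sigma(v)=\mathbb E[x\mid x+\sigma e=v]$. Throughout, $e,e',\xi$ are fresh independent standard Gaussian vectors.

**The compensated augmentation.** A coupling is *admissible* if $0<\eta<\tau:=\sigma_y/\|A\|$. Following Wang et al. (2026), define

$$\Pi(dx,du)\propto p(dx)\,\mathcal N(u;x,\eta^2I)\,\mathcal N(y;Au,\sigma_y^2I-\eta^2AA^\top)\,du. \tag{1}$$

Its $x$-marginal is $p^y$, and we denote its $u$-marginal by $p^y_\eta$. The conditional of $u$ given $x$ is the observation update

$$u=Fx+b+\eta F^{1/2}\xi,\qquad F=I-\eta^2\sigma_y^{-2}A^\top A,\qquad b=\eta^2\sigma_y^{-2}A^\top y. \tag{2}$$

The conditional of $x$ given $u$ has mean $m_\eta(u)$ and covariance $\eta^2J(u)$, where $J=\nabla m_\eta$. An *exact sweep* draws from both conditionals in turn.

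**Moment matching and over-relaxation.** Zhang et al. (2023) approximate the second conditional by a Gaussian, and Akhtar et al. (2026) sample covariance-matched Gaussians by Lanczos iteration. Reflection about a Gaussian conditional mean is due to Adler (1981). The implicit midpoint samplers of Klatzer et al. (2024) and Wang & Lu (2026) reflect through a proximal map of the whole posterior and are exact for Gaussians.

For a Gaussian prior, our reflected chain is Wang and Lu's scheme with metric $F$ and step $2\eta^2$, so its invariance is an instance of a known principle. The useful observation is that in this metric their inner solve is a single call to the prior denoiser. Our contributions are the separations from memoryless updates and the budget bound.

**Query bounds.** Chewi et al. (2023) and Zhou & Suzuki (2026) bound the number of matrix–vector products needed for one Gaussian sample in terms of the condition number. Their algorithms have neither a table nor an informative input $u$, and the output is tested without added noise. Liu (2026) gives a polylogarithmic upper bound with arbitrary noise levels and leaves exact-query lower bounds open.

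Our proof uses a Krylov reduction of the kind in the first two works. It handles tables by guessing them over many independent runs, as in Aaronson (2005) and Chung et al. (2020). The rational approximation estimates follow Newman (1964).

## 3 Method

### 3.1 Memoryless prior updates

A *memoryless $k$-call update* is a measurable randomized procedure, applied identically and with fresh randomness at every sweep. It receives $u$, the measurement problem, and a fixed bit string called the *table*, which may depend arbitrarily on the prior. It makes at most $k$ adaptive calls and returns $x'$.

The update is *local* if every call is at level $\eta$. It is *additive* if, for each Gaussian prior, the law of $x'-m_\eta(u)$ does not depend on $u$.

The update of Anonymous (2026) is

$$x'=m_\eta(u)+\eta\,\frac{m_\eta(u+\delta e)-m_\eta(u)}{\delta}+\eta R^{1/2}e',\qquad \delta=0.02\eta,\quad 0\preceq R\preceq I. \tag{3}$$

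It is local and additive, as is Lanczos sampling of the conditional. Reverse diffusion solvers are memoryless but not local.

For a stationary law $\nu$ of the clean state, we measure two errors in total variation (TV):

- $\mathcal E_{\rm noisy}$ is the distance to $p^y_\eta$ after one observation update.
- $\mathcal E_{\rm out}$ is the distance to $p^y$ after one exact sweep.

Data processing gives $\mathcal E_{\rm out}\le\mathcal E_{\rm noisy}\le\mathrm{TV}(\nu,p^y)$.

### 3.2 Reflecting the previous state

A *reflected sweep* draws $u$ from (2) and returns

$$x'=2m_\eta(u)-x. \tag{4}$$

It uses one call, and the last clean state is the output. There is no calibration or terminal descent.

## 4 What one sweep can achieve

Proofs are in Appendix A. Gaussian priors are nondegenerate unless stated otherwise.

**Proposition 1 (Moment matching by reflection).** *Let $p$ be any prior, let $\eta$ be admissible, and let $(x,u)\sim\Pi$. Given $u$, the state (4) has mean $m_\eta(u)$ and covariance $\eta^2J(u)$. Moreover, $(x',u)\sim\Pi$ if and only if $p$ is Gaussian, possibly degenerate.*

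At a fixed level, reflection mixes slowly in directions of very small variance. Varying the level reduces this cost to a logarithm, much as varying the parameter does in the iteration of Peaceman & Rachford (1955).

**Theorem 1 (Gaussian exactness and total budget).** *Let the prior be Gaussian, with posterior $\mathcal N(\mu,C)$.*

*(a) At every admissible coupling, the posterior is the unique stationary law of the reflected chain.*

*(b) Put $\eta_i^2=2^{-i-1}\tau^2$. Suppose $\eta_N^2I\preceq C\preceq\kappa\eta_0^2I$ for an integer $N\ge0$ and some $\kappa\ge1$. Independently at each sweep, use $\eta_0$ with probability $\kappa/(\kappa+N)$ and each of $\eta_1,\dots,\eta_N$ with probability $1/(\kappa+N)$. After $B$ calls from a point $x_0$,*

$$\mathrm{TV}(\operatorname{Law}(x_B),p^y)\le\sqrt{2\big(d+\|C^{-1/2}(x_0-\mu)\|^2\big)}\;\exp\!\Big(-\frac{2B}{5(\kappa+N)}\Big).$$

For comparison, the mean map of an exact sweep at $\eta_0$ has spectral radius at least $1-\tau^2/\|C\|$. Reflection therefore contracts in a number of *calls* comparable to the number of exact *sweeps*, up to the additive logarithmic term $N$.

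**Theorem 2 (Calls per memoryless sweep).** *There are absolute constants $c>0$ and $n_*$ with the following property. Fix a measurement problem and an admissible coupling. In (a) and (b), assume $n=\dim\ker A\ge n_*$ and consider a memoryless $k$-call update with a table of $\lfloor n^{5/4}\rfloor$ bits.*

*(a) Suppose the update is local with $k\le cn^{1/4}$, or has $k\le c\log^2n$. Then for some Gaussian prior, every stationary law has $\mathcal E_{\rm noisy}>1/3$.*

*(b) Suppose the update is additive, and either is local with $k\le cn^{1/8}$ or has $k\le c\log^2n$. Then for some Gaussian prior, every stationary law has $\mathcal E_{\rm out}>1/3$.*

*(c) For $0<\varepsilon\le1/3$, table-free additive updates achieve each of the following for all Gaussian priors, with a unique stationary law:*

- *$\mathcal E_{\rm noisy}\le\varepsilon$ using $O(d^{1/4}\varepsilon^{-1/2})$ local calls;*
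- *$\mathcal E_{\rm out}\le\varepsilon$ using $O(d^{1/8}\varepsilon^{-1/4})$ local calls;*
- *both bounds using $O(\log^2(d/\varepsilon))$ calls at arbitrary levels.*

**Table 1: Calls per sweep for stationary error at most $1/3$ on all Gaussian priors.** Here $\dim\ker A\ge d/2$, and tables have at most $(d/2)^{5/4}$ bits.

| Update and criterion | Level $\eta$ only | Arbitrary levels |
|---|---|---|
| Memoryless, noisy state | $\Theta(d^{1/4})$ | $\Theta(\log^2d)$ |
| Memoryless and additive, after an exact final sweep | $\Theta(d^{1/8})$ | $\Theta(\log^2d)$ |
| Reflection, zero error in the clean state | $1$ | $1$ |

The table allowance asymptotically covers diagonal tables in a fixed basis at logarithmic precision. Some restriction is necessary, since a stored covariance matrix makes calls unnecessary.

An update may ignore $u$. The proof of (a) therefore also shows that sampling an $n$-dimensional Gaussian of condition number at most $n$ to TV error $1/3$ needs $\Omega(\log^2n)$ exact calls. This matches the upper bound of Liu (2026) in that regime.

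## 5 Examples

### 5.1 Input-dependent covariance

Take units with $\eta=1<\tau$. Write $x=(t/\varepsilon,w)$ with $0<\varepsilon<1$, where

$$t\sim\mathcal N(0,1),\qquad w\mid t\sim\mathcal N(0,\Sigma(t)). \tag{5}$$

Assume that $\Sigma$ is $C^2$, that $\Sigma,\Sigma^{-1},\Sigma',\Sigma''$ are bounded, and that $A$ acts only on $w$. This is a stretched and bounded version of the funnel of Neal (2003). The posterior of $(t,w)$ does not depend on $\varepsilon$.

**Theorem 3 (Slowly varying covariance).**

*(a) For every prior (5), the reflected chain has a stationary law. As $\varepsilon\to0$, any choice of stationary laws of $(t,w)$ converges weakly to the posterior.*

*(b) Let $j(t)=(49+\sin t)/200$ and $\Sigma(t)=\operatorname{diag}\big(\tfrac{j(t)}{1-j(t)}I_n,\tfrac13\big)$. Let $A$ measure only the last coordinate, so the posterior of $t$ is $\mathcal N(0,1)$. Use (3) with any constant matrix $0\preceq R\preceq I$, possibly depending on $n$ and $\varepsilon$. Stationary laws exist and are tight as $\varepsilon\to0$. Every limit law of $t$, before or after any fixed number of exact sweeps, has density proportional to*

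$$\exp\Big\{\beta\Big[nU(j(t))-\frac{t^2}{2}\Big]\Big\},\qquad U'(j)=\frac12\Big[\frac{\bar r-j(1-j)}{1-j^2}+\delta\Big], \tag{6}$$

*for some $\beta\in[2/3,1]$ and $\bar r\in[0,1]$. As $n\to\infty$, its TV distance from $\mathcal N(0,1)$ tends to one, uniformly in $\beta$ and $\bar r$.*

Here $R$ may be dense and stored exactly. A constant table cannot equal $j(1-j)$ at every value of $t$, and the mismatch is multiplied by $n$ in the exponent.

### 5.2 Why covariance checks can miss the error

Without a table, the covariance theorem of Anonymous (2026) gives a uniform relative error of $1/2$. The sharp constant is much smaller.

**Proposition 2 (The raw response alone).** *Let $\omega=(\sqrt5-1)/2$. For any Gaussian prior, operator and admissible coupling, use (3) with $R=0$ and apply an exact sweep to the stationary law. Its covariance satisfies*

$$(1-\omega^5)\,C\preceq C_{\rm out}\preceq C.$$

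*The constant $\omega^5\approx0.0902$ is attained.*

This is consistent with their finding no resolved benefit from the residual table. By Theorem 2, a small error in each direction can still leave the joint law far from the posterior.

### 5.3 Where reflection fails

Reflection reverses conditional skewness and need not respect the prior's support. For a scalar prior on two points, $x'$ leaves the support almost surely. Proposition 1 describes one sweep from the correct law and does not bound stationary error for general priors.

## 6 Discussion

For Gaussian priors, memoryless updates with the tables considered here need a number of calls that grows with dimension. Retaining the previous clean state removes that cost. It also removes the limiting bias that no constant residual table can correct in Theorem 3(b).

Theorem 2 concerns a deterministic cap on calls in a time-homogeneous chain. It does not bound the total budget of an annealed sampler, and its constants are not tuned to particular image sizes. Theorem 3 takes $\varepsilon\to0$ before $n\to\infty$ and gives no rate in $\varepsilon$. We report no experiments, so the behavior of reflection with learned denoisers remains untested.

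## References

S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 1, 2005.

S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 23, 1981.

M. S. Akhtar, A. El Gadarri, V. F. Farias, and A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

Anonymous. Diffusion posterior sampling with local denoiser responses. Under review, 2026.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

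R. Z. Khasminskii. On the principle of averaging the Itô's stochastic differential equations. *Kybernetika*, 4, 1968.

T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J. M. Sanz-Serna, and K. C. Zygalakis. Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling. arXiv:2308.09460, 2024.

J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

R. M. Neal. Slice sampling. *Annals of Statistics*, 31, 2003.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *Journal of SIAM*, 3, 1955.

S. Wang and Z. Lu. Preconditioned implicit midpoint Langevin sampling for non-smooth Bayesian imaging. arXiv:2611.09980, 2026.

W. Wang, J. Weare, and A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642, 2026.

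M. Zhang, A. Hawkins-Hooker, B. Paige, and D. Barber. Moment matching denoising Gibbs sampling. *NeurIPS*, 2023.

H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

## A Derivations and proofs

### A.1 Reflection

**Proof of Proposition 1.** The identity $x'-m_\eta(u)=-(x-m_\eta(u))$ gives the two moments. It also gives invariance for Gaussian priors, whose conditionals are symmetric about their means.

Conversely, invariance forces the third conditional central moment $\eta^4\nabla^2m_\eta(u)$ to vanish almost everywhere. Hence $m_\eta$ is affine. Since $(m_\eta(u)-u)/\eta^2$ is the score of $p*\mathcal N(0,\eta^2I)$, that law is Gaussian. Dividing characteristic functions shows that $p$ is Gaussian. □

**Gaussian coordinates.** For a Gaussian prior, $J=(F+\eta^2C^{-1})^{-1}$. Taking expectations under $\Pi$ gives $m_\eta(F\mu+b)=\mu$. Set

$$\tilde x=F^{1/2}(x-\mu)/\eta,\qquad \tilde u=F^{-1/2}(u-F\mu-b)/\eta,\qquad K=F^{1/2}JF^{1/2}. \tag{7}$$

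Then $0\prec K\prec I$, the observation update is $\tilde u=\tilde x+\xi$, and the exact prior conditional is $\mathcal N(K\tilde u,K)$. The target covariances of $\tilde x$ and $\tilde u$ are $K(I-K)^{-1}$ and $(I-K)^{-1}$.

**Proof of Theorem 1.** Reflection reads $\tilde x'=(2K-I)\tilde x+2K\xi$, with $\|2K-I\|<1$. Its unique stationary law is centered Gaussian with covariance
$$4K^2[I-(2K-I)^2]^{-1}=K(I-K)^{-1}.$$
This proves (a).

For (b), put $z=C^{-1/2}(x-\mu)$ and $G=\eta^{-2}C^{1/2}FC^{1/2}$. In these coordinates an exact sweep has mean map $I-(I+G)^{-1}$, and reflection has mean map $T=I-2(I+G)^{-1}$. By (a), reflection adds Gaussian noise of covariance $I-T^2$.

At every level used, $I/2\preceq F\preceq I$. This gives $\|G\|\ge\|C\|/\tau^2$ at $\eta_0$, which proves the comparison after the theorem. It also gives

$$I-T^2=4(G+2I+G^{-1})^{-1}\succeq4\big(\eta^{-2}C+2I+2\eta^2C^{-1}\big)^{-1}.$$

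The right sides for different levels commute. Let $\lambda$ be an eigenvalue of $C$.

- If $\lambda\ge\eta_0^2$, the corresponding eigenvalue on the right is at least $4/(5\kappa)$ at level $\eta_0$.
- Otherwise $\lambda/\eta_i^2\in[1,2)$ for some $1\le i\le N$, and it is at least $4/5$ at that level.

Hence $\mathbb ET^2\preceq\rho I$ with $\rho=1-4/(5(\kappa+N))$.

Given the levels, $z_B\sim\mathcal N(Mz_0,I-MM^\top)$, where $M=T_B\cdots T_1$. Independence gives $\mathbb EM^\top M\preceq\rho^BI$. Put $\Delta=\|Mz_0\|^2+\operatorname{tr}MM^\top$. If $\Delta\le1/2$, the KL divergence of this law from $\mathcal N(0,I)$ is at most $\Delta/2$, and Pinsker's inequality applies. So in all cases its TV error is at most $\sqrt{2\Delta}$. Jensen's inequality and $\mathbb E\Delta\le\rho^B(d+\|z_0\|^2)$ finish the proof. □

### A.2 Spectra that few calls cannot reproduce

We may assume $k\ge1$. Call $f=P/Q^2$ *attainable* if $P,Q$ are real polynomials with

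$$\deg P\le2k+1,\qquad \deg Q\le k,\qquad P\ge0\text{ on }(-\infty,1],\qquad Q>0\text{ on }(0,1).$$

In the local case, require $Q=1$.

Put $\ell=2k+1$, and define the polynomial $h$ of degree $\ell-1$ by $h(\sin^2\phi)=\sin^2(\ell\phi)/\sin^2\phi$. On $[0,1]$ it satisfies $0\le h(z)\le\ell^2$ and $zh(z)\le1$.

Choose a tolerance $\theta$ and nodes $j_1,\dots,j_r\in(0,\theta/4]$ as follows.

- **Local calls:** $\theta=10^{-3}$, $r=2\ell+1$, and $j_i=\frac\theta8\big(\ell^{-2}+\sin^2\frac{(i-1)\pi}{4\ell}\big)$.
- **Arbitrary levels:** $\theta=n^{-1/16}$, $r=16(k+1)$, and $j_i=\frac\theta4\,\theta^{i/r}$. Here $k\le c\log^2n$, with $c$ small and $n$ large.

**Lemma 1.** *No attainable $f$ satisfies $|f(j_i)/j_i-1|\le3\theta$ for all $i$.*

*Proof.* Suppose one does.

In the local case, substitute $j=\frac\theta8(\ell^{-2}+z)$ and define $E(z)=\frac8\theta(P(j)-j)h(z)$. Its degree is at most $2\ell$. At the nodes,
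$$|E(z)|\le3\theta(\ell^{-2}+z)h(z)\le6\theta.$$
These nodes are the $2\ell+1$ extremal points of the Chebyshev polynomial $T_{2\ell}(1-2z)$. Their Lagrange weights at a point $z<0$ alternate in sign, so $|E(z)|\le6\theta\,T_{2\ell}(1-2z)$ there.

At $z=-\sinh^2(2/\ell)$ this gives $|E|\le6\theta\cosh8<9$. But $|z|\ge4\ell^{-2}$ and $P(j)\ge0$, so
$$E(z)\ge\tfrac34|z|h(z)=\tfrac34\sinh^22>9.8,$$
a contradiction.

For arbitrary levels, put $\Psi(j)=(P-jQ^2)/(jQ^2)$. Wherever it is defined on the negative axis, $\Psi\le-1$. Its numerator and denominator have at most $4k+2$ complex roots in total, counted with multiplicity.

The nodes have logarithmic spacing $\Delta=\log(1/\theta)/r$. For each nonzero root $a$, delete the at most two nodes with $|\log(j_i/|a|)|<\Delta$. At least $r/2$ nodes remain. At each of them,
$$\log|\Psi(-j_i)/\Psi(j_i)|\ge\log\frac1{3\theta}.$$

A root at zero contributes nothing to this logarithm. A nonzero root contributes at most
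$$\log\frac{j_i+|a|}{\big|j_i-|a|\big|}=\log\coth\Big(\tfrac12\big|\log(j_i/|a|)\big|\Big).$$
Summed over the remaining nodes, this is at most
$$\frac2\Delta\int_0^\infty\log\coth(s/2)\,ds=\frac{\pi^2}{2\Delta}.$$
Summing over roots yields $\log\frac1\theta\,\log\frac1{3\theta}\le\pi^2(4k+2)$. This is false for small $c$ and large $n$. □

### A.3 Adaptive calls with a table

Rescale so that $\eta=1$, and identify $\ker A$ with $\mathbb R^n$. Choose integers $n_i\ge\frac n8(i^{-2}+r^{-1})$ with sum $n$, which is possible because $r\le n/2$. Put $n_0=n/(8r)$.

Let $\Lambda$ be diagonal with eigenvalue $j_i$ repeated $n_i$ times. For orthogonal $O$, let $J=O\Lambda O^\top$, with eigenspaces $E_i$. The hard prior is $\mathcal N(0,J(I-J)^{-1})$ on $\ker A$, times an independent standard Gaussian on the complement. Write $\lambda_i=j_i/(1-j_i)$.

The complement carries no information about $O$, so we treat it as part of the update's own computation and randomness. All vectors below are components in $\ker A$. A call at level $\sigma$ multiplies by $J(J+\sigma^2(I-J))^{-1}$.

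Given subspaces $E_i'\subseteq E_i$, with projections $P_i$ and dimensions $n_i'$, put $w_i(Z)=\|P_iZ\|^2/n_i'$. Say that $Z$ *matches $(s_i)$ within $\vartheta$* if $|w_i(Z)/s_i-1|\le\vartheta$ for all $i$.

**Lemma 2.** *Assume the hypotheses of Theorem 2(a) or (b). Fix one of the inputs $u=0$ or $u\sim p^y_\eta$, and let $Z$ be the update's output. There exist $O$ and subspaces with $n_i'\ge n_i/2$ such that $Z$ matches $(\lambda_i)$ within $\theta$ with probability at most $0.01$.*

*Proof.* Fix a table string and draw $O$ from Haar measure. Run the update $L=\lfloor n_0/(2k+4)\rfloor$ times, with inputs and seeds independent given $O$. We may assume that every run makes exactly $k$ calls.

Before each run, let $V$ be the smallest $J$-invariant subspace containing all earlier inputs, query points and outputs. Set $E_i'=E_i\cap V^\perp$. Each run removes at most $k+2$ dimensions from each eigenspace, so $n_i'\ge n_i/2$. A run *succeeds* if its output matches $(\lambda_i)$ within $\theta$ on these subspaces.

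*Revealing the rotation.* We reveal $O$ gradually. At each stage $O^\top$ is known on a subspace $W$. Conditionally, it is a uniform isometry from $W^\perp$ onto $(O^\top W)^\perp$. This property is preserved when we reveal $Ov$ or $O^\top v$ for a vector $v$ determined by the past.

In the second operation, the new direction is uniform in $(O^\top W)^\perp$. We generate it by projecting a fresh standard Gaussian $g$, so that $O^\top v\in O^\top W+\mathbb Rg$. Between runs, we reveal the spectral projections of all vectors seen. Each run therefore starts with $W=V$.

Generate the input as $0$ or as $O(I-\Lambda)^{-1/2}g_0$. After $s$ calls, put $Q_s(j)=\prod_{a\le s}(j+\sigma_a^2(1-j))$. Modulo $O^\top V$, every vector of $O^\top W$ then has the form

$$Q_s(\Lambda)^{-1}\Big[p_0(\Lambda)(I-\Lambda)^{-1/2}g_0+\sum_{a=1}^sp_a(\Lambda)g_a\Big],\qquad\deg p_a\le s. \tag{8}$$

This follows by induction. A query point adds one fresh $g_a$. Its answer applies a ratio of affine functions of $\Lambda$, which preserves $O^\top V$ and raises degrees by at most one. Finally, $O^\top Z$ has the form (8) with $s=k$ and one more vector $g_{k+1}$.

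*One run.* The projection of $O^\top Z$ onto $O^\top E_i'$ is $G_ic_i$, where the columns of $G_i$ are the projections of $g_0,\dots,g_{k+1}$. Given earlier runs, $G_i$ is an $n_i'\times(k+2)$ standard Gaussian matrix. Also,

$$\frac{\|c_i\|^2}{\lambda_i}=\frac{f(j_i)}{j_i},\qquad f=\frac{p_0^2+(1-j)\sum_{a\ge1}p_a^2}{Q_k^2},$$

and $f$ is attainable.

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=\theta\sqrt{n_i'}/6$, and note that $k+2\le\theta^2n_0/72$ for large $n$. Except with probability
$$q=2r\exp(-\theta^2n_0/144),$$
all squared singular values of every $G_i$ lie in $n_i'[1-\theta,1+\theta]$.

On that event, success would give $\frac{1-\theta}{1+\theta}\le f(j_i)/j_i\le\frac{1+\theta}{1-\theta}$ for all $i$, contradicting Lemma 1. Hence all $L$ runs succeed with probability at most $q^L$.

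*Removing the table.* Suppose the lemma fails. Then for every $O$, its own table makes all runs succeed with probability at least $100^{-L}$. Summing over strings and averaging over $O$ gives

$$1\le2^{n^{5/4}}(100q)^L. \tag{9}$$

For large $n$, $100q\le\exp(-\theta^2n_0/288)$, and $L\theta^2n_0=\Omega(\theta^2n^2/k^3)$. The last quantity is $\Omega(c^{-3}n^{5/4})$ for local calls and $\Omega(n^{15/8}/\log^6n)$ for arbitrary levels. For small $c$ and large $n$, both contradict (9). □

**Lemma 3.** *Fix subspaces $E_i'$, numbers $s_i>0$ and $v_i\ge0$, and $0<\vartheta\le1$ with*

$$\sum_i\frac{(1+v_i/s_i)^2}{n_i'}\le\frac{\vartheta^2}{2400}. \tag{10}$$

*Let $\zeta$ be centered Gaussian with variance $v_i$ on $E_i$, independent of $Y$. Suppose $Y+\zeta$ is within TV distance $\varepsilon$ of the centered Gaussian with variances $s_i+v_i$. Then $Y$ matches $(s_i)$ within $\vartheta$ with probability at least $0.99-\varepsilon$.*

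*Proof.* Consider the test $|w_i-s_i-v_i|\le\vartheta s_i/2$ for all $i$. Under the reference Gaussian, $w_i$ has variance $2(s_i+v_i)^2/n_i'$. By Chebyshev's inequality, the test fails with probability at most $8/2400$.

Now condition on a value of $Y$ with $D=|w_i(Y)-s_i|>\vartheta s_i$ for some $i$. Then $w_i(Y+\zeta)$ has mean $w_i(Y)+v_i$ and variance $(2v_i^2+4v_iw_i(Y))/n_i'$. Passing requires a deviation of at least $D/2$, which has probability at most
$$\frac{8v_i^2+16v_i(s_i+D)}{n_i'D^2}\le\frac{16(1+v_i/s_i)^2}{n_i'\vartheta^2}\le\frac{16}{2400}.$$
Combining the two bounds with the TV hypothesis proves the claim. □

### A.4 Proof of Theorem 2

For the local nodes, $j_i=\Omega(i^2/k^2)$ and $n_i'\ge n/(16i^2)$. Therefore

$$\sum_i\frac1{n_i'j_i^2}=O(k^4/n),\qquad \sum_i\frac1{n_i'j_i^4}=O(k^8/n). \tag{11}$$

For arbitrary levels, $j_i\ge\theta^2/4$, so both sums are $O(r^2\theta^{-8}/n)=o(\theta^2)$.

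**Part (a).** Take the prior and subspaces of Lemma 2 for the input $u\sim p^y_\eta$. Suppose some stationary law has $\mathcal E_{\rm noisy}\le1/3$. By the triangle inequality and data processing, one step of the noisy-state chain moves $p^y_\eta$ by at most $2/3$ in TV.

That step outputs $Z+\xi$. Apply Lemma 3 with $s_i=\lambda_i$, $v_i=1$ and $\vartheta=\theta$. Since $1+v_i/s_i=1/j_i$, the estimates above give (10). So $Z$ matches $(\lambda_i)$ within $\theta$ with probability above $0.3$, contradicting Lemma 2.

**Part (b).** Take the prior and subspaces of Lemma 2 for $u=0$. By additivity, the chain on $\ker A$ is $x'=J(x+\xi)+Z$, with independent copies of $Z$.

Iterate this recursion from a stationary law. The initial term vanishes, and the Gaussian terms converge in law to $\mathcal N(0,J^2(I-J^2)^{-1})$. By Lévy's continuity theorem, $\sum_{a<L}J^aZ_a$ converges in law to some $Y$ as $L\to\infty$. The stationary state is thus $Y$ plus that independent Gaussian. Moreover, $Z+JY$ has the law of $Y$ when $Z$ and $Y$ are independent.

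An exact sweep returns $X=J(x+\xi)+J^{1/2}e$. Hence $J^{-1}X=Y+\zeta$, with $\zeta$ an independent Gaussian of variances $v_i$. Under the posterior, $J^{-1}X$ would have variances $s_i+v_i$, where

$$v_i=\frac1{1-j_i^2}+\frac1{j_i},\qquad s_i=\frac{j_i}{1-j_i^2},\qquad 1+\frac{v_i}{s_i}=\frac{1+j_i}{j_i^2}.$$

Suppose $\mathcal E_{\rm out}\le1/3$. The estimates above give (10) with $\vartheta=\theta/4$. By Lemma 3 and a union bound, with probability above $0.3$ both $Y$ and $Z+JY$ match $(s_i)$ within $\vartheta$.

On that event, use $P_iZ=P_i(Z+JY)-j_iP_iY$, together with $j_i\le\vartheta$ and $s_i=\lambda_i/(1+j_i)$. The triangle inequality gives

$$1-4\vartheta\le\frac{(\sqrt{1-\vartheta}-j_i\sqrt{1+\vartheta})^2}{1+j_i}\le\frac{w_i(Z)}{\lambda_i}\le(1+j_i)(1+\vartheta)\le1+4\vartheta.$$

This contradicts Lemma 2.

**Part (c).** Return to general Gaussian priors and the coordinates (7). If two centered Gaussian covariances differ by relative error at most $\alpha\le1/2$, the KL formula and Pinsker's inequality bound their TV distance by $\alpha\sqrt d/2$.

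For local calls, define

$$q(j)=j+\frac{3\,h(j)}{2\ell^2(\ell^2-1)},\qquad \ell=2k+1.$$

Since $\ell$ is odd, $h/\ell^2$ is the square of $\prod_{a=1}^k\big(1-j/\sin^2(a\pi/\ell)\big)$. At $j=-s^2$, this product is at least $1+(\ell^2-1)s^2/6$. Hence $h(-s^2)/\ell^2\ge\frac23(\ell^2-1)s^2$, and $q\ge0$ on all of $\mathbb R$. It follows that $q=p_1^2+p_2^2$ with $\deg p_a\le k$.

Use the update $\tilde x'=K\tilde u+p_1(K)e+p_2(K)e'$. Because $Jv=m_\eta(u+v)-m_\eta(u)$, Horner's rule with vector coefficients implements it in $k+1$ calls.

In an eigendirection of $K$ with eigenvalue $j$, the stationary variance of $\tilde u$ is $(1+q(j))/(1-j^2)$. The relative variance errors of the noisy state and the output are therefore

$$0\le\frac{q(j)-j}{1+j}\le\frac1{2k^2},\qquad 0\le\frac{j(q(j)-j)}{1+j}\le\frac1{2k^4}.$$

This proves the two local bounds.

For arbitrary levels, let $k\ge3$ and $D(s)=\prod_{a=0}^{2k-1}(s+e^{-a/\sqrt{2k}})$. Newman (1964) proved that
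$$\varrho(s^2):=s\,\frac{D(s)-D(-s)}{D(s)+D(-s)}$$
is within $3e^{-\sqrt{2k}}$ of $|s|$ on $[-1,1]$.

The argument of $D(\mathrm is)$ increases from $0$ to $k\pi$ over $s>0$. So the denominator, as a polynomial of degree $k$ in $j=s^2$, has $k$ distinct negative roots. By partial fractions, $\varrho(j)$ is a constant plus a linear combination of $k$ functions $j/(j+\alpha(1-j))$ with $0<\alpha<1$. Evaluated at $J$, each is the denoiser Jacobian at level $\sqrt\alpha\,\eta$. Thus $x'=m_\eta(u)+\eta\varrho(J)e$ costs $2k+1$ calls.

In the coordinates (7), its noise covariance $S$ satisfies $\|S-K\|\le9e^{-\sqrt{2k}}$. The stationary covariance of $\tilde u$ is $\sum_{a\ge0}K^a(I+S)K^a$. Since $(I-K^2)^{-1}\preceq(I-K)^{-1}$, its relative error is at most $\|S-K\|$. Taking $k=O(\log^2(d/\varepsilon))$ completes the proof. □

### A.5 Proof of Theorem 3

We use the averaging principle of Khasminskii (1968) and prove directly the stationary version that we need. Implied constants may depend on the dimension and the measurement problem, but not on $\varepsilon$ or $R$.

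**The denoiser.** Write $u=(a/\varepsilon,v)$. The observation update is $a=t+\varepsilon\xi_0$ and $v=Fw+b+F^{1/2}\xi$, with $F$ and $b$ restricted to the $w$-block. Put

$$J(t)=\Sigma(t)(\Sigma(t)+I)^{-1},\qquad \psi(t,v)=\partial_t\log\mathcal N(v;0,\Sigma(t)+I).$$

Then $|\psi|+|\partial_t\psi|=O(1+\|v\|^2)$.

Let $\langle\cdot\rangle$ average over a variable $T$ with density proportional to
$$e^{-T^2/2-(T-a)^2/(2\varepsilon^2)}\,\mathcal N(v;0,\Sigma(T)+I).$$
Write $\bar J=\langle J(T)\rangle$ and $\bar\psi=\langle\psi(T,v)\rangle$. The denoiser is $(\langle T\rangle/\varepsilon,\bar Jv)$. With $\bar a=a/(1+\varepsilon^2)$, integration by parts gives

$$\langle T\rangle=\frac{a+\varepsilon^2\bar\psi}{1+\varepsilon^2},\qquad \langle(T-\bar a)^2\rangle=\frac{\varepsilon^2\big(1+\langle(T-\bar a)\psi\rangle\big)}{1+\varepsilon^2}.$$

By Cauchy–Schwarz,

$$\langle(T-\bar a)^2\rangle^{1/2}\le\varepsilon+O\big(\varepsilon^2(1+\|v\|^2)\big). \tag{12}$$

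So $\bar J\to J(a)$ and $\bar\psi\to\psi(a,v)$ locally uniformly as $\varepsilon\to0$.

**The two recursions.** Both chains have the form

$$t'=t+\varepsilon\chi+\gamma\varepsilon^2(\Psi-t), \tag{13}$$

where $\chi$ is centered Gaussian and independent of the state. For reflection,

$$\gamma=\frac2{1+\varepsilon^2},\qquad\chi=\gamma\xi_0,\qquad\Psi=\bar\psi,\qquad w'=2\bar Jv-w.$$

For (3), write the probe as $(e_0,e)$ and the table noise as $(\zeta_0,\zeta)$. Let a superscript $+$ denote evaluation at $(a+\varepsilon\delta e_0,v+\delta e)$. Then

$$\gamma=\frac1{1+\varepsilon^2},\qquad\chi=\gamma(\xi_0+e_0)+\zeta_0,\qquad\Psi=\bar\psi+\frac{\bar\psi^+-\bar\psi}\delta,$$

$$w'=\Big(\bar J+\frac{\bar J^+-\bar J}\delta\Big)v+\bar J^+e+\zeta.$$

In both cases $0<\gamma\varepsilon^2<1$ and $|\Psi|=O(1+\|v\|^2+\|e\|^2)$.

**Moments.** For reflection, $\|2F^{1/2}\bar JF^{1/2}-I\|$ is bounded by a constant below one. For (3), $j(t)\in[0.24,0.25]$, so the matrix multiplying $v$ has norm at most $0.25+0.01/0.02=3/4$.

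Thus, in a fixed norm, $w'$ is bounded by a fixed fraction of $w$ plus a state-independent term with bounded fourth moment. Iterating gives $\mathbb E\|w\|^4=O(1)$, both along the chain started at zero and, by Fatou's lemma, at stationarity.

Iterating (13) expresses $t$ as a vanishing initial term, a Gaussian of bounded variance, and a combination of values of $\Psi$ with nonnegative weights of total at most one. Hence also $\mathbb Et^2=O(1)$. The kernels are Feller, so stationary laws exist by the Krylov–Bogolyubov theorem. The same bounds make them tight as $\varepsilon\to0$.

**The limit.** Take a sequence $\varepsilon\to0$ along which the stationary laws converge to $\nu$ and $R$ converges. The one-step maps converge locally uniformly to a *frozen* map. It fixes $t$ and applies the same sampler to $w$ with prior $\mathcal N(0,\Sigma(t))$. So $\nu$ is invariant for the frozen kernel, and under $\nu$ the law of $w$ given $t$ is the unique stationary law of that Gaussian chain.

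Let $g(t)$ be the mean of the limiting $\Psi$ in that chain, and let $\beta=\lim2\gamma/\operatorname{Var}\chi$. The formulas below show that $g$ is bounded and continuous. For $f\in C_c^\infty(\mathbb R)$, expand $0=\varepsilon^{-2}\mathbb E[f(t')-f(t)]$ to second order. Since $\mathbb E[f'(t)\chi]=0$ and $\Psi-t$ is bounded in $L^2$, we obtain

$$\int\big[f''(t)+\beta(g(t)-t)f'(t)\big]\,d\nu=0.$$

The $t$-marginal therefore has a $C^1$ density $\rho$ for which $\rho'-\beta(g-t)\rho$ is constant. Because $(g-t)\rho$ is integrable, a nonzero constant would make $\rho$ negative in one tail. Hence

$$\rho(t)\propto\exp\Big\{\beta\Big[\int_0^tg-\frac{t^2}2\Big]\Big\}. \tag{14}$$

**Part (a).** Here $\beta=1$. By Theorem 1(a), $w$ given $t$ has its posterior law. So $v$ given $t$ has density
$$\mathcal N(v;0,\Sigma(t)+I)\,\mathcal N(y;Av,\sigma_y^2I-AA^\top)\,/\,p(y\mid t).$$
Differentiating its normalizing integral gives $g(t)=\partial_t\log p(y\mid t)$. By (14), $\nu$ is the posterior. Every subsequential limit is the same, which proves (a).

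**Part (b).** Here $\beta=2/(2+R_{00})\in[2/3,1]$. Let $v_*$ be the first $n$ coordinates of $v$, and let $\bar r$ be the mean of the corresponding diagonal entries of $R$. Then

$$\psi=\frac{j'}2\Big(\|v_*\|^2-\frac n{1-j}\Big),\qquad \mathbb E\big[\|v_*\|^2\mid t\big]=n\,\frac{1+j^2+\bar r}{1-j^2}.$$

The finite difference in $\Psi$ has mean $n\delta j'/2$. Thus $g(t)=n\frac d{dt}U(j(t))$, and (14) becomes (6).

By (12) and tightness, an exact sweep changes $t$ by $o(1)$ in probability. It also preserves tightness. A fixed number of exact sweeps therefore leaves the limit unchanged.

Finally, let $n\to\infty$ along any sequence of parameters, and pass to a subsequence on which $\bar r$ converges. Normalize $U(0)=0$. Then $U\circ j$ converges uniformly to a periodic, analytic, nonconstant function $W$, whose maximizers form a Lebesgue-null set.

For each $\alpha>0$, the mass that (6) assigns to $\{W\ge\max W-\alpha\}$ tends to one. The $\mathcal N(0,1)$ mass of that set tends to zero with $\alpha$. So the TV distance tends to one. The parameter sequence was arbitrary, so the convergence is uniform. □

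### A.6 Proof of Proposition 2

We start from the Lyapunov representation used by Anonymous (2026). Put $M=JF$ and $\mathcal L(Y)=\sum_{a\ge0}M^aY(M^\top)^a$. Prior-update noise of covariance $\eta^2S$ gives stationary covariance $\eta^2\mathcal L(JFJ+S)$.

The exact chain has $S=J$, and the raw response has $S=J^2$. An exact sweep maps a covariance error $Y$ to $MYM^\top$. Hence

$$C=\eta^2\mathcal L(JFJ+J),\qquad C-C_{\rm out}=\eta^2\mathcal L\big(JF(J-J^2)FJ\big)\succeq0.$$

Since $\mathcal L$ preserves order, it suffices to prove $F(J-J^2)F\preceq\omega^5(F+J^{-1})$.

Using $\omega^2=1-\omega$, one checks that for scalars $z,w$ and $j>0$,

$$\omega^5\Big(zw+\frac{z^2}j\Big)+\omega^2(w^2-zw)-j(1-j)w^2=\frac{\omega^3}j(\omega z-jw)^2+(\omega-j)^2w^2\ge0.$$

Take a vector $z$, put $w=Fz$, and sum this inequality over an eigenbasis of $J$. The middle term sums to $\omega^2z^\top(F^2-F)z\le0$, so dropping it gives the required matrix inequality.

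In an unmeasured coordinate that is independent of the others, the relative deficit is $j^2(1-j)/(1+j)$. It equals $\omega^5$ at $j=\omega$. □
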